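# A Short Proof of the Cost-Aware Front-Door Design Theorem, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mareis and Drton (2026) study how often the mediator and the response of a linear front-door model should be measured when the expected cost per unit is fixed. Their main theorem asserts that the variance-minimizing design is unique and gives a formula for it. We solve their problem with one identity, which moves part of the second-stage variance to the first stage and leaves two ordinary Neyman allocations. The proof needs no characterization of tangent spaces, no variational derivative and no boundary cases. It also shows that the published formula is false in general. That design is strictly suboptimal in every Gaussian model with nonzero causal effect, at every budget below the cost of full measurement. We prove the theorem with the corrected formula and determine when the two formulas agree.

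**Keywords:** Experimental design, front-door model, multi-phase sampling, Neyman allocation, reservation value

## 1. Introduction

A study of a mediated causal effect may collect its data in stages. Covariates and treatment are recorded for all units, the mediator for some of them, and the response for some of those. Mareis and Drton (2026), cited below as MD, ask which sampling probabilities give the most precise effect estimate at a given expected cost. Their answer is Theorem 11 of that paper.

The two sampling decisions are linked because measuring a mediator also buys the option of measuring the response. The option matters most for units whose mediator turns out to be informative, and this is unknown when the first decision is made. Once the value of the option is credited to the first stage, the stages can be optimized separately.

Concretely, let $q_1\ge q_2$ be the probabilities of measuring the mediator and the response. The asymptotic variance has the form $\mathrm E[g_1/q_1+g_2/q_2]$, and the cost is linear in $(q_1,q_2)$. We cap $g_2$ and add the conditional mean of the excess to $g_1$. For the right cap, the separate optima automatically satisfy $q_1\ge q_2$.

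Several strands of earlier work enter. The square-root rule is due to Neyman (1934). Gilbert et al. (2014) and Wang et al. (2023) develop it for semiparametric estimation with one sampling decision, and Rhee and Glynn (2015) optimize nested probabilities that do not depend on the data. The best augmentation for a fixed design is classical (Robins et al., 1994; Tsiatis, 2006, Ch. 10), and we reprove the case we need. Apart from MD, the closest work is Chae et al. (2026, Section 4.2) on sequential annotation. They obtain the optimal nested probabilities from a scalar fixed-point equation when every measurement has unit cost. In that case the form of our solution is theirs. Here the costs vary with the stage and the data, and our purpose is a short proof. The cap is a version of the reservation value of Weitzman (1979), and our identity adapts the amortization argument of Kleinberg et al. (2016) for Weitzman's search problem.

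**Contribution.**

- **Theorem 7** gives existence, uniqueness and the form of the optimal design in MD's problem. The optimization rests on identity (8) and on minimizing $a/x+\lambda x$ over $(0,1]$. No result of MD is used.
- **Proposition 9** recovers the published formula under an explicit condition and disproves it in general. MD's theorem therefore cannot be proved as printed, and Theorem 7 is its corrected form.

## 2. Front-Door Model and Staged Sampling

We work in the model of MD.

**Definition 1.** The vector $X=(X_C,X_t,X_M,X_r)$ consists of covariates, a scalar treatment, mediators and a scalar response. It satisfies $X=\beta X+\varepsilon$ in the form

$$
\begin{aligned}
X_C&=\varepsilon_C, & X_M&=\beta_{MC}X_C+\beta_{Mt}X_t+\varepsilon_M,\\
X_t&=\beta_{tC}X_C+\varepsilon_t, & X_r&=\beta_{rC}X_C+\beta_{rM}X_M+\varepsilon_r .
\end{aligned}\tag{1}
$$

The error $\varepsilon$ is centered, square-integrable and absolutely continuous. Its blocks $\varepsilon_C$, $(\varepsilon_t,\varepsilon_r)$ and $\varepsilon_M$ are independent. The causal effect is $\xi=\beta_{rM}\beta_{Mt}$.

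Write $U=(X_C,X_t)$ and $W=(U,X_M)$. These are invertible linear functions of $(\varepsilon_C,\varepsilon_t)$ and $(\varepsilon_C,\varepsilon_t,\varepsilon_M)$, respectively. Put

$$
\sigma^2=\mathrm{Var}(\varepsilon_t),\quad \Sigma=\mathrm{Var}(\varepsilon_M),\quad \varepsilon_r^\perp=\varepsilon_r-\mathrm E[\varepsilon_r\mid\varepsilon_t],\quad v(\varepsilon_t)=\mathrm{Var}(\varepsilon_r\mid\varepsilon_t).
$$

By absolute continuity, $\sigma^2>0$, the matrix $\Sigma$ is invertible, and we may choose $v$ with values in $(0,\infty)$.

**Definition 2.** A *design* is a pair of measurable propensities $\pi=(\pi_1(U),\pi_2(W))$ with values in $(0,1]$ almost surely. The vector $U$ is always observed. Given $X$, the mediator is measured with probability $\pi_1$. If it is measured, the response is then measured with probability $\pi_2$. Let $R_1\ge R_2$ be the indicators of these two measurements, and set

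$$
q_1=\pi_1,\qquad q_2=\pi_1\pi_2,\qquad w_j=R_j/q_j .
$$

Thus $\mathrm E[w_j\mid X]=1$. Choosing a design is the same as choosing $q_1(U)$ and $q_2(W)$ with $0<q_2\le q_1\le1$ almost surely.

## 3. Background on Influence Functions

An estimator $\hat\xi_n$ based on $n$ independent units is *asymptotically linear* at the true law $P$ if

$$
\sqrt n(\hat\xi_n-\xi)=n^{-1/2}\sum_{i=1}^n\psi^{(i)}+o_P(1)
$$

for a centered, square-integrable function $\psi$ of the observed data. This $\psi$ is its influence function, and $\mathrm E[\psi^2]$ is its asymptotic variance. The estimator is *regular and asymptotically linear* (RAL) if, in addition, the limit law of its error is unchanged by parameter shifts of order $n^{-1/2}$ within submodels. We need only the following part of MD's Assumption 4.

**Assumption 3.** The submodels considered are indexed by $(\beta,\gamma)$, where $\gamma\in\mathbb R$ indexes the error law. They are differentiable in quadratic mean at $P$.

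MD's theorem concerns augmentations of the function $\varphi=\varphi_1+\varphi_2$, which they denote by $\varphi_\xi^{F,\mathrm{eff}}$. Here

$$
\varphi_1=\beta_{rM}\varepsilon_M\,\varepsilon_t/\sigma^2,\qquad \varphi_2=\varepsilon_r^\perp\,\varepsilon_M^\top\Sigma^{-1}\beta_{Mt}.\tag{2}
$$

The term $\varphi_1$ is a function of $W$. Independence of the error blocks gives

$$
\begin{aligned}
\mathrm E[\varphi_1\mid U]&=0, & g_1:=\mathrm E[\varphi_1^2\mid U]&=\beta_{rM}\Sigma\beta_{rM}^\top\,\varepsilon_t^2/\sigma^4,\\
\mathrm E[\varphi_2\mid W]&=0, & g_2:=\mathrm E[\varphi_2^2\mid W]&=v(\varepsilon_t)\,(\varepsilon_M^\top\Sigma^{-1}\beta_{Mt})^2 .
\end{aligned}\tag{3}
$$

The *leverages* $g_1$ and $g_2$ are integrable.

The class $IF^\pi(\varphi)$ is formed from the square-integrable functions

$$
w_2\varphi+(1-w_1)h_1(U)+(w_1-w_2)h_2(W),
$$

with centered $h_1,h_2\in L^2$, by subtracting their projections onto the closed span $\Lambda_\pi$ of the propensity scores. A propensity score has conditional mean zero given $X$. Hence every $\psi\in IF^\pi(\varphi)$ satisfies

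$$
\mathrm E[\psi\mid X]=\varphi .\tag{4}
$$

**Problem 4.** Let $c_0>0$, and let the costs $c_1(U)$ and $c_2(W)$ be positive, continuous and integrable. Put $b_{\max}=c_0+\mathrm E[c_1+c_2]$ and fix $b_0\in(c_0,b_{\max}]$. Minimize the asymptotic variance over all designs with

$$
K(\pi):=c_0+\mathrm E[c_1q_1+c_2q_2]=b_0
$$

and all RAL estimators with influence function in $IF^\pi(\varphi)$.

This is the problem in MD's Theorem 11, except that we also let discontinuous designs compete.

## 4. Optimal Estimation and Design

We first fix the design and then optimize over it. The proofs are in Appendix A.

### 4.1. Optimal Augmentation for a Fixed Design

Define

$$
\psi_\pi=w_1\varphi_1+w_2\varphi_2,\qquad V(\pi)=\mathrm E\left[\frac{g_1}{q_1}+\frac{g_2}{q_2}\right]\in[0,\infty].\tag{5}
$$

**Lemma 5.** *Every square-integrable function $\psi$ of the observed data that satisfies (4) obeys*

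$$
\mathrm E[\psi^2]=V(\pi)+\mathrm E[(\psi-\psi_\pi)^2].
$$

*If $V(\pi)<\infty$, then $\psi_\pi\in IF^\pi(\varphi)$.*

**Lemma 6.** *If $V(\pi)<\infty$, then $\psi_\pi$ is the influence function of an estimator that is RAL at $P$.*

Problem 4 thus amounts to minimizing $V(\pi)$ subject to $K(\pi)=b_0$.

### 4.2. Optimal Propensity

Write $x_+=\max(x,0)$.

**Theorem 7.** *Let $\beta_{Mt}\ne0$. The equation*

$$
\tau c_1=g_1+\mathrm E[(g_2-\tau c_2)_+\mid U]\tag{6}
$$

*has a unique solution $\tau=\tau(U)>0$. For $\lambda>0$, define the design $\pi^\lambda$ by*

$$
q_j^\lambda=\min\left(1,\sqrt{\tau_j/\lambda}\right),\qquad \tau_1=\tau,\qquad \tau_2=\min(\tau,\,g_2/c_2),\tag{7}
$$

*and let $\pi^0\equiv(1,1)$. Some $\lambda\ge0$ satisfies $K(\pi^\lambda)=b_0$, and it is positive if $b_0<b_{\max}$. For this $\lambda$, the design $\pi^\ast=\pi^\lambda$ and the influence function $\psi_{\pi^\ast}$ form the almost surely unique solution of Problem 4. If $v$ is continuous, then so is $\pi^\ast$.*

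The proof moves the excess leverage $\mu=(g_2-\tau c_2)_+$ from the second stage to the first. For every design, this gives

$$
V(\pi)=\mathrm E\left[\frac{c_1\tau_1}{q_1}\right]+\mathrm E\left[\frac{c_2\tau_2}{q_2}\right]+\mathrm E\left[\mu\left(\frac1{q_2}-\frac1{q_1}\right)\right].\tag{8}
$$

The last term is nonnegative. The design (7) is the Neyman allocation for the first two terms, and it makes the last term vanish.

The threshold $\tau$ does not depend on the budget, so one computation of it serves all budgets. The condition $\beta_{Mt}\neq0$ is implicit in MD, whose formula otherwise gives the infeasible value $\pi_2=0$ or is undefined. Appendix B shows that the condition is necessary. It also settles the problem over continuous designs when $v$ is discontinuous.

### 4.3. Back-Door Design

With one sampling decision there is nothing to transfer, and we obtain the formula in MD's Corollary 12.

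**Corollary 8.** *Let $X_M$ be scalar, let the target be $\beta_{Mt}$ with $\varphi=\varepsilon_M\varepsilon_t/\sigma^2$, and drop the second stage. The unique optimal propensity is $\min\{1,(\Sigma\varepsilon_t^2/(\sigma^4\lambda c_1))^{1/2}\}$, where $\lambda\geq 0$ meets the budget.*

## 5. Comparison with the Published Formula

Let $\beta_{Mt}$ and $\beta_{rM}$ be nonzero, so that $g_1,g_2>0$ almost surely. Put

$$
\rho_j=\frac{g_j}{c_j},\qquad \bar\rho=\frac{g_1+\mathrm E[g_2\mid U]}{c_1+\mathrm E[c_2\mid U]} .
$$

The two cases in MD's Theorem 11 combine to

$$
\tilde\pi_1^\lambda=\min\left(1,\sqrt{\frac{\max(\rho_1,\bar\rho)}{\lambda}}\right),\qquad
\tilde\pi_2^\lambda=\min\left(1,\sqrt{\frac{\rho_2}{\min(\lambda,\rho_1)}}\right),\tag{9}
$$

whereas (7) reads

$$
\pi_1^\lambda=\min\left(1,\sqrt{\frac{\tau}{\lambda}}\right),\qquad
\pi_2^\lambda=\min\left(1,\sqrt{\frac{\rho_2}{\min(\lambda,\tau)}}\right).\tag{10}
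$$

MD first optimize as if $X_M$ were known at the first stage. They then replace $g_2$ and $c_2$ in the first propensity by conditional means (their Appendix B.5). This step fails because the event $\{\pi_2=1\}$ itself depends on $X_M$.

**Proposition 9.** *Let $\beta_{Mt}$ and $\beta_{rM}$ be nonzero.*

*(a) Fix $\lambda>0$. Then $\tilde\pi^\lambda=\pi^\lambda$ almost surely if and only if, for almost every value of $U$, at least one of the following holds:*

$$
\text{(i) }\rho_1\ge\lambda,\qquad \text{(ii) }P(\rho_2\le\rho_1\mid U)=1,\qquad \text{(iii) }P(\rho_2\ge\min(\lambda,\bar\rho)\mid U)=1 .
$$

*(b) Suppose that $v$ is continuous, that the supports of $\varepsilon_t$ and $\varepsilon_M$ contain zero, and that $b_0<b_{\max}$. Then every design of the form (9) that meets the budget has strictly larger variance than $\pi^\ast$.*

Part (b) covers Gaussian errors as well as the error law of MD's simulation study.

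A discrete version of the allocation problem shows the gap by hand. Take $c_1=c_2=g_1=1$ and $b_0-c_0=1$. Let $g_2$ be $1$ or $10$ with equal probability, independently of $U$. Then $\bar\rho=13/4$ and $\tau=4$. Both designs below meet the budget.

| Design | $\lambda$ | $\pi_1$ | $\pi_2$ if $g_2=1$ | $\pi_2$ if $g_2=10$ | $V$ |
|---|---|---|---|---|---|
| Published, (9) | $13$ | $1/2$ | $1$ | $1$ | $13$ |
| Corrected, (10) | $49/4$ | $4/7$ | $1/2$ | $1$ | $12.25$ |

## 6. Conclusion

After one transfer of leverage, the optimal front-door design is a Neyman allocation. The same identity gives both optimality and uniqueness. It also shows how to repair the published formula: the threshold $\tau$ replaces $\max(\rho_1,\bar\rho)$ in the first stage and $\rho_1$ in the second.

As in MD, optimality holds at a given law $P$ and within the class $IF^\pi(\varphi)$. We do not treat optimization over all observed-data influence functions or the effect of learning the design from a pilot sample.

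## Appendix A. Proofs

### A.1. Proof of Lemma 5: Variance for a Fixed Design

When $R_1=0$, only $U$ is observed, and the probability of this event given $X$ depends only on $U$. Hence $k_1=\mathrm E[(1-R_1)\psi\mid X]$ is a function of $U$. Likewise, $k_2=\mathrm E[(1-R_2)\psi\mid X]$ is a function of $W$. Both are square-integrable, and (4) gives $\mathrm E[R_j\psi\mid X]=\varphi-k_j$.

The weights may be unbounded, so let $I_j$ be the indicator of $\{q_j>1/n\}$ and put $T_n=I_1w_1\varphi_1+I_2w_2\varphi_2$. After conditioning on $X$, all mixed terms vanish by (3), and

$$
\mathrm E[\psi T_n]=\sum_{j}\mathrm E\left[\frac{I_j(\varphi-k_j)\varphi_j}{q_j}\right]=\sum_j\mathrm E\left[\frac{I_jg_j}{q_j}\right]=\mathrm E[T_n^2].
$$

Therefore $\mathrm E[\psi^2]=\mathrm E[T_n^2]+\mathrm E[(\psi-T_n)^2]$. Since $\mathrm E[T_n^2]\uparrow V(\pi)$, the value $V(\pi)$ is finite and $T_n\to\psi_\pi$ in $L^2$. The identity follows.

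If $V(\pi)<\infty$, then $\psi_\pi=w_2\varphi+(w_1-w_2)\varphi_1$ is square-integrable and has the required form. Its projection onto $\Lambda_\pi$ is zero. Otherwise, subtracting the projection would preserve (4) and lower the variance, contradicting the identity. ∎

### A.2. Proof of Lemma 6: Attainment of the Variance

Take $\hat\xi_n=\xi(P)+n^{-1}\sum_i\psi_\pi^{(i)}$. Like the optimal design, this estimator is built from the law $P$ at which Problem 4 is posed. Appendix B gives a data-driven version under additional assumptions. Only regularity needs proof.

Let $S$ be the score of a submodel for $X$. Since $\pi$ is fixed, it is also the score for $(X,R_1,R_2)$. By Le Cam's third lemma, under the parameter shift $h/\sqrt n$ the sum $n^{-1/2}\sum_i\psi_\pi^{(i)}$ converges in law to $\mathcal N(h^\top\mathrm E[\psi_\pi S],V(\pi))$ (van der Vaart, 1998, Thm. 7.2 and Ex. 6.7). By (4), it suffices to show that

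$$
\mathrm E[\varphi S]=\nabla_{(\beta,\gamma)}\,\xi .\tag{11}
$$

We move one parameter at a time by an amount $s$. Differentiability in quadratic mean gives $\frac{d}{ds}\mathrm E_s[f]\big|_{s=0}=\mathrm E[fS]$ for bounded $f$, where $S$ is now the corresponding component of the score. Regard $\varphi$ as a fixed function of the residual $(I-\beta)X$, computed with the true $\beta$. By (2),

$$
\varphi=\varepsilon_M^\top\zeta,\qquad \zeta=\beta_{rM}^\top\varepsilon_t/\sigma^2+\Sigma^{-1}\beta_{Mt}\varepsilon_r^\perp ,
$$

where $\zeta$ is a centered function of $(\varepsilon_t,\varepsilon_r)$.

*Moving $\gamma$ or $\beta_{tC}$.* The effect $\xi$ is unchanged, and the $M$-residual remains independent of the $(t,r)$-residual. If $f_1$ and $f_2$ are bounded, $P$-centered functions of these two residuals, then $\mathrm E_s[f_1f_2]=\mathrm E_s[f_1]\,\mathrm E_s[f_2]=O(s^2)$. So $\mathrm E[f_1f_2S]=0$. The function $\varphi$ is a finite sum of $L^2$-limits of such products, whence $\mathrm E[\varphi S]=0$.

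*Moving $\beta_{ij}$ with $i\in M$ or $i=r$.* This adds $sX_j$ to the $i$th residual, in which $\varphi$ is affine. Thus $\varphi$ becomes $\varphi+sX_j\partial_i\varphi$, and $X_j\partial_i\varphi$ is integrable. Apply the derivative formula to $f=m\arctan(\varphi/m)$ and let $m\to\infty$. Dominated convergence gives $\mathrm E[\varphi S]=\mathrm E[X_j\partial_i\varphi]$. For the coefficients present in (1),

$$
\mathrm E[X_j\partial_i\varphi]=
\begin{cases}
\mathrm E[X_j\zeta_i]=\beta_{ri}\,I(j=t), & i\in M,\\
\mathrm E[X_j\varepsilon_M^\top]\Sigma^{-1}\beta_{Mt}=\beta_{jt}\,I(j\in M), & i=r .
\end{cases}\tag{12}
$$

In both cases this equals $\partial\xi/\partial\beta_{ij}$, which proves (11). ∎

### A.3. Proof of Theorem 7: The Optimal Design

*The threshold.* For $s\ge0$, put

$$
F(u,s)=s\,c_1(u)-g_1(u)-\mathrm E[(g_2-sc_2)_+\mid U=u],
$$

where the conditional mean is an integral over the law of $\varepsilon_M$. As a function of $s$, it is continuous, strictly increasing, negative at zero and unbounded above. It therefore has a unique zero $\tau(u)>0$. The relations $\{\tau<s\}=\{F(\cdot,s)>0\}$ and $\{\tau>s\}=\{F(\cdot,s)<0\}$ show that $\tau$ is measurable. If $v$ is continuous, these sets are open by dominated convergence, so $\tau$ and $\pi^\lambda$ are continuous.

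*The budget.* Since $\beta_{Mt}\ne0$ and $\varepsilon_M$ has a density, $g_2>0$ almost surely. Hence $0<\tau_2\le\tau_1$, and (7) defines a design. By dominated convergence, $K(\pi^\lambda)$ is continuous on $[0,\infty)$, equals $b_{\max}$ at zero, and tends to $c_0$. Fix $\lambda$ with $K(\pi^\lambda)=b_0$.

*The transfer.* Let $\mu=(g_2-\tau c_2)_+$. Then $g_2=c_2\tau_2+\mu$, so every design satisfies

$$
\frac{g_1}{q_1}+\frac{g_2}{q_2}=\frac{g_1+\mu}{q_1}+\frac{c_2\tau_2}{q_2}+\mu\left(\frac1{q_2}-\frac1{q_1}\right).
$$

All three terms are nonnegative. Moreover, $q_1$ is a function of $U$, and $\mathrm E[g_1+\mu\mid U]=c_1\tau_1$ by (6). Taking expectations gives (8). The last term vanishes at $\pi^\lambda$, because $\mu>0$ implies $\tau_2=\tau_1$.

*The minimum.* For $a>0$, the function $x\mapsto a/x+\lambda x$ has the unique minimizer $\min(1,\sqrt{a/\lambda})$ on $(0,1]$, read as $1$ when $\lambda=0$. For any design with $K(\pi)=b_0$, identity (8) therefore yields

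$$
\begin{aligned}
V(\pi)+\lambda(b_0-c_0)&\ge\sum_j\mathrm E\left[c_j\left(\frac{\tau_j}{q_j}+\lambda q_j\right)\right]\\
&\ge\sum_j\mathrm E\left[c_j\left(\frac{\tau_j}{q_j^\lambda}+\lambda q_j^\lambda\right)\right]=V(\pi^\lambda)+\lambda(b_0-c_0).
\end{aligned}
$$

The last sum is finite, since it is at most its value $\mathrm E[g_1+g_2+\lambda(c_1+c_2)]$ at $q_1=q_2=1$. Equality thus forces $q_j=q_j^\lambda$ almost surely for $j=1,2$. So $\pi^\lambda$ is the unique minimizer of $V$ at cost $b_0$, and Lemmas 5 and 6 complete the proof. ∎

For Corollary 8, repeat A.1–A.3 with $\varphi_1=\varepsilon_M\varepsilon_t/\sigma^2$, $\zeta=\varepsilon_t/\sigma^2$ and $\tau=\mathrm E[\varphi_1^2\mid U]/c_1$, omitting all second-stage terms.

### A.4. Proof of Proposition 9: Validity of the Published Formula

The bounds $x_+\ge0$ and $x_+\ge x$ in (6) give $\tau\ge\max(\rho_1,\bar\rho)$. Comparing (9) and (10) shows that, for every $\lambda'>0$,

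$$
\pi_2^\lambda<\min\left(1,\sqrt{\rho_2/\rho_1}\right)\le\tilde\pi_2^{\lambda'}\quad\text{almost surely on }D=\{\max(\rho_1,\rho_2)<\min(\lambda,\tau)\}.\tag{13}
$$

(a) Under (i), both designs equal $(1,\min(1,\sqrt{\rho_2/\lambda}))$. Under (ii), $\rho_1$ solves (6), so $\tau=\rho_1\ge\bar\rho$ and the formulas coincide. Under (iii), either $\bar\rho\ge\lambda$ or $\bar\rho$ solves (6). In both cases $\min(\lambda,\tau)=\min(\lambda,\bar\rho)$, so the first propensities agree and both second propensities equal one.

Conversely, where (i) and (ii) fail, (6) gives $\rho_1<\min(\lambda,\tau)$. By (13), agreement of the designs then requires $\rho_2\ge\min(\lambda,\tau)\ge\min(\lambda,\bar\rho)$ almost surely given $U$. This is (iii).

(b) Let $\lambda>0$ be the multiplier of $\pi^\ast$. The support of $W$ contains a point with $\varepsilon_t=0$ and $\varepsilon_M=0$. At that point $\rho_1=\rho_2=0<\min(\lambda,\tau)$. These functions are continuous, so $P(D)>0$. By (13), no $\tilde\pi^{\lambda'}$ equals $\pi^\ast$ almost surely. Uniqueness in Theorem 7 gives the strict inequality. ∎

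## Appendix B. Scope of the Assumptions

The proofs above do not use these remarks.

**Continuous designs.** Restricting Problem 4 to continuous designs does not change its infimum. By Lusin's theorem, $\max(\pi_j^\ast,\delta)$ is an almost sure limit of continuous functions with values in $[\delta,1]$. Dominated convergence, followed by $\delta\downarrow0$, gives continuous designs with $K\to b_0$ and $\limsup V\le V(\pi^\ast)$. If such a design overspends, multiply $\pi_1$ by $(b_0-c_0)/(K-c_0)$. This factor tends to one, and $V$ is divided by it. If the design underspends, move it linearly toward $(1,1)$ until it meets the budget, which does not increase $V$. Hence the continuous problem is solvable exactly when $\pi^\ast$ has a continuous version, and that version is its almost surely unique solution.

**The case $\beta_{Mt}=0$.** Here $V$ does not depend on $\pi_2$, and no design is a unique minimizer when $b_0<b_{\max}$. If $P(\pi_1<1)>0$, one can lower $\pi_2$ and spend the saving on $\pi_1$. Otherwise one can redistribute $\pi_2$ at constant cost.

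**A data-driven estimator.** Suppose that $\mathrm E[\varepsilon_r\mid\varepsilon_t]=\kappa\varepsilon_t$ and that $X$ has finite fourth moments. Regress $X_t$ on $X_C$, $X_M$ on $U$, and $X_r$ on $W$ by ordinary least squares, each on the available units. Selection depends only on the regressors, so this gives a $\sqrt n$-consistent estimate $\hat\eta$ of $\eta=(\beta,\kappa,\sigma^{-2},\Sigma^{-1})$.

With $\varepsilon=(I-\beta)X$, the function $\xi+\psi_\pi$ is a polynomial in $\eta$ with integrable coefficients. Its mean has zero gradient at the true $\eta$. Indeed, the derivatives through $\varepsilon_M$ and $\varepsilon_r$ cancel that of $\xi$ by (12), and every other term is $\varepsilon_M$ times an independent factor once the weights are averaged out. By Taylor's formula and the law of large numbers, the sample mean of $\xi+\psi_\pi$ at $\hat\eta$ equals $\hat\xi_n+o_P(n^{-1/2})$. This standard one-step estimator attains $V(\pi)$ without knowledge of $P$.

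**Efficiency of $\varphi$.** MD's Theorem 6 states that (2) is efficient in the full-data model. We do not need this claim, and it fails when $v(\varepsilon_t)$ is nonconstant and $\beta_{Mt}\neq0$. To see this, multiply $\varepsilon_r^\perp$ in (2) by $\omega=1-\delta k(\varepsilon_t)$, where $k$ is bounded and centered with $\mathrm E[kv]>0$. The proof of (11) is unchanged because $\mathrm E[\omega]=1$. However, $\mathrm E[\varphi_2^2]$ is multiplied by $\mathrm E[\omega^2v]/\mathrm E[v]$, which is less than one for small $\delta>0$. Theorem 7 applies to this reweighted function as well, with $\omega^2v$ in place of $v$.
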